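# Optimal Loss Exponents for Dynamic Matching in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest loss that an online algorithm can achieve in a heterogeneous dynamic matching market whose compatibility probabilities need not vanish. Dai and He (2023) evaluate algorithms for such markets through an ordinary differential equation (ODE) for the pool sizes. We show that the optimal loss is governed by a different, dual ODE, which gives its exact exponential rate on every finite network in which each type is compatible with itself. For the network of Dai and He, with arrival rate $m$ and density $d$, we find the optimal loss in closed form up to a polynomial in $d$, and attain it with a parameter-free algorithm. Their ODE underestimates the optimal loss by a factor $e^{\Theta(d^2/m)}$. Their phase transition moves with the compatibility probability, and above it their Patient Algorithm is suboptimal by a further factor $e^{\Theta(d^2/m)}$. There is also a third phase, in which the states responsible for the loss break the symmetry between the hard-to-match types.

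## 1 Introduction

In kidney exchange and similar markets, agents arrive over time and are lost if no compatible partner is found before they leave. A planner who sees that an agent is about to leave can postpone its match until that moment. Akbarpour et al. (2020) showed that in a homogeneous market this makes the loss exponentially small in the density of the network.

Dai and He (2023) extended this analysis to one easy-to-match type and $p$ hard-to-match types. Agents arrive at rate $m$, admissible pairs are compatible with probability $\alpha$, and the density is $d=\alpha m$. From an ODE for the pool sizes, they obtain the loss $e^{-[\kappa+o(1)]d}$ for their Patient Algorithm as $\alpha\to0$ and $d\to\infty$. The constant $\kappa$ has a phase transition when half of the agents are hard to match. They provide no lower bound for other algorithms, and their loss is computed from the ODE rather than from the random market.

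In this paper, we determine how far both the algorithm and the ODE prediction are from optimal, at every density. The difficulty is that the loss is the expectation of an exponential function of the pool sizes. Once $d$ is much larger than $\sqrt m$, this expectation is dominated by rare periods in which the pool is unusually thin. The planner's task is then to control these periods, which an ODE for the typical pool does not describe.

We work instead with the generating function of the pool. Its arguments move along a *dual ODE*, which yields inequalities valid for every online algorithm. We prove that these inequalities, together with convexity and monotonicity, determine the optimal exponent.

### 1.1 Contributions and Outline

- We characterize the optimal loss exponent on every finite network with self-compatible types and fixed compatibility probabilities (Theorem 1). The lower bound covers algorithms that see the whole graph and match at arbitrary times. Local algorithms achieve it.
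- For the network of Dai and He, we give the exponent in closed form, with bounds that hold for all $m$ and are uniform from the sparse to the dense regime (Theorem 2). It is attained by the *Balanced Algorithm*, which takes partners from the largest available hard-to-match class.
- We find three phases (Proposition 3). The first transition occurs at a hard-to-match share strictly above $1/2$. The third phase is absent from the ODE model.
- Up to polynomial factors, the Patient Algorithm is optimal when at most half of the agents are hard to match, and loses a factor $e^{\Theta(d^2/m)}$ above the transition (Theorem 4). The ODE predicts the loss up to polynomial factors if and only if $d^2=O(m\log(2+d))$ (Theorem 5).

Section 2 gives the model and Section 3 the results. Section 4 evaluates the formulas, Section 5 reviews related work, and Section 6 concludes. The proofs are in the Appendix.

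## 2 A Model of Dynamic Matching in Heterogeneous Networks

### 2.1 Heterogeneous Agents

Agents of type $i\in\{0,\dots,p\}$ arrive as independent Poisson processes of rates $\lambda_im$, where $m\ge1$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Each agent becomes *critical* after an independent exponential time of mean one. It *perishes* unless it has been matched by then or is matched at that instant. Agents leave only by being matched or by perishing.

The market starts empty. Let $N=(N_0,\dots,N_p)$ count the agents in the pool, and let $|N|=\sum_iN_i$.

### 2.2 Compatibility

Two agents of types $i$ and $k$ are compatible with probability $\alpha_{ik}=\alpha_{ki}\in[0,1)$, independently across pairs. Write $k\sim i$ if $\alpha_{ik}>0$. We assume throughout that $i\sim i$ for every $i$. Put
$$q^{(i)}=(1-\alpha_{i0},\dots,1-\alpha_{ip}),\qquad z^n=\prod_kz_k^{n_k}\quad\text{for vectors }z,n.$$

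The network of Dai and He is the *star network*. Type $0$ is easy to match and types $1,\dots,p$ are hard to match, with $p\ge2$. For $j\ge1$,
$$\alpha_{00}=\alpha_{0j}=\alpha_{jj}=\alpha,\qquad \lambda_j=\lambda,$$
and distinct hard types are incompatible. For this network we write
$$h=p\lambda=1-\lambda_0,\qquad H=\sum_{j\ge1}N_j,\qquad d=\alpha m,\qquad q=1-\alpha,\qquad \beta=\log(1/q),\qquad r=q^{1/p}.$$

We fix any $\bar\alpha<1$ and assume $0<\alpha\le\bar\alpha$. In statements about the star network, $c$ and $C$ are positive constants that depend only on $p,\lambda,\bar\alpha$ and may change from line to line.

### 2.3 Goal

An *online algorithm* observes all arrivals, types, compatibilities and criticality events up to the present. It may randomize, match any compatible pair at any time, and let a critical agent perish. Its loss is
$$L=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of agents that perish by time }T]}{mT}.$$
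Our goal is to determine $L^*$, the infimum of $L$ over online algorithms.

### 2.4 Patient and Balanced Algorithms

An algorithm is *local* if it acts only when an agent becomes critical, matches that agent whenever it has a neighbor, and chooses the partner using only $N$, the types of the neighbors and fresh randomness. We compare two local algorithms on the star network.

> **Patient Algorithm** (Dai and He, 2023, Algorithm 2). Match a critical agent to a uniformly random hard-to-match neighbor. If there is none, use an easy-to-match neighbor, if one exists.

> **Balanced Algorithm.** Among the hard-to-match neighbors of a critical agent, choose one whose type has the most agents in the pool, breaking ties between types by index. If there is none, use an easy-to-match neighbor, if one exists.

They differ only in the partner chosen for a critical easy-to-match agent. Neither needs to know $m$, $\alpha$ or $\lambda$.

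## 3 Main Results

### 3.1 Analysis of General Networks

For $z\in(0,1]^{p+1}$, let $z_i^+=\max_{k\sim i}z_k$. The *dual ODE* and its cost are
$$\dot z_i=\frac1{z_i^+}-z_i,\qquad a(s)=\int_0^s\ell(z(t))\,dt,\qquad \ell(z)=\sum_i\lambda_i(1-z_i).\tag{1}$$
To interpret (1), consider a planner who wants $z^N$ to be small. Arrivals reduce this quantity at relative rate $m\ell(z)$. Matching a critical agent of type $i$ multiplies it by at least $1/(z_iz_i^+)$.

Call $g:\mathbb R^{p+1}\to\mathbb R$ a *certificate* if it is convex, nondecreasing in each coordinate, and satisfies
$$g(\log q^{(i)})\le0\ \text{ for all }i,\qquad g(\log z(s))\le g(\log z(0))+a(s)\tag{2}$$
for every solution of (1) in $(0,1]^{p+1}$ and every $s\ge0$. Logarithms are taken coordinatewise.

**Theorem 1.** *Fix the rates $\lambda_i$ and the probabilities $\alpha_{ik}$. Then*
$$\lim_{m\to\infty}-\frac1m\log L^*=\sup\{g(0):g\text{ is a certificate}\}.$$
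*The limit is unchanged if $L^*$ is replaced by the infimum over local algorithms.*

The proof turns algorithms into certificates and certificates into algorithms. In one direction, $g$ is a normalized logarithm of the generating function of the pool. In the other, the gradient of a smoothed Legendre transform of $g$ ranks the types in each state, and a critical agent takes its highest-ranked neighbor.

### 3.2 Analysis of the Balanced Algorithm

On the star network, the exponent is explicit. Define
$$\psi(v)=\int_v^1\frac{t}{1+t}\,dt=1-v-\log\frac2{1+v},$$
$$\Phi(v)=\psi(v)+\lambda_0(v-q)+\lambda\,[\psi(q)-\psi(v^p)],$$
$$I=\min\Big\{\psi(q),\ \min_{r\le v\le1}\Phi(v)\Big\}.\tag{3}$$

**Theorem 2.** *On the star network, for all $m\ge1$ and $0<\alpha\le\bar\alpha$,*
$$\frac{c\,e^{-mI}}{1+d}\ \le\ L^*\ \le\ L^{\rm balanced}\ \le\ C(1+d)^2e^{-mI}.$$

We next describe the phases of $I$ and compare it with the constant of Dai and He,
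$$\kappa=\min\Big\{\frac12,\ 1-\frac1{2p}-(p-1)\lambda\Big\}=\min\Big\{\frac12,\ \lambda_0+\frac{1/2-\lambda_0}{p}\Big\}.$$

**Proposition 3.** *Let $h_0=\alpha^{-1}\log\frac2{2-\alpha}$. There are thresholds $h^*\le h^{**}$, depending only on $\alpha$ and $p$, such that*
$$\frac12<h_0\le h^*<\frac1{2-\alpha},\qquad 1-2\alpha\le h^{**}<1,$$
*and the following hold.*

1. *If $h\le h^*$, then $I=\psi(q)$.*
2. *If $h^*<h\le h^{**}$, then $I=\Phi(r)=\psi(r)+\lambda_0(r-q)<\psi(q)$.*
3. *If $h>h^{**}$, then $I<\min\{\psi(q),\Phi(r)\}$. For fixed $\alpha$, there is then $\sigma>0$ such that, under either algorithm of Section 2.4, all but an $e^{-\Omega(m)}$ fraction of the loss occurs while $\min_{j\ge1}N_j<H/p-\sigma m$.*

*In all three phases,*
$$\kappa\beta-C\alpha^2\le I\le\kappa\beta-\frac{\alpha^2}{4p^2}.\tag{4}$$

The thresholds are given in (17). We make two remarks. First, in phase 1 the exponent does not depend on $p$ or $\lambda$, and this phase extends past $h=1/2$. Second, phase 3 exists for every $\alpha>0$. In it, agents perish mostly when one hard class is far below the average, although the arrival rates are symmetric. The symmetric solutions of the ODE model contain no such states.

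### 3.3 Analysis of the Patient Algorithm

**Theorem 4.** *On the star network:*

*(a) If $h\le h_0$, and in particular if $h\le1/2$, then $L^{\rm patient}\le C(1+d)e^{-mI}$.*

*(b) For every $h$, $L^{\rm patient}\le C(1+d)^2e^{-mI+Cd^2/m}$.*

*(c) If $h\ge h^*+\eta$ for some $\eta>0$, then, with $c$ depending also on $\eta$,*
$$L^{\rm patient}\ge\frac{c}{1+d}\,e^{-mI+cd^2/m}.$$

Thus, above the transition, the choice among hard-to-match neighbors matters. For fixed $\alpha$, the Balanced Algorithm improves on the Patient Algorithm by a factor exponential in $m$. The gap persists in markets with $\alpha\to0$. For example, if $h>1/2$ and $d=m^{3/4}$, the factor is $e^{\Theta(\sqrt m)}$.

### 3.4 Comparison with the ODE Model

A symmetric stationary point $(x_0,x_1,\dots,x_1)\ge0$ of the Patient ODE of Dai and He solves
$$\lambda_0m=x_0+(1-q^{x_0})(x_0q^{px_1}+px_1q^{x_1}),\qquad \lambda m=x_1(2-q^{x_1})+\frac{x_0}{p}(1-q^{px_1}).\tag{5}$$
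The loss they assign to it is $L^{\rm ode}=(x_0q^{x_0+px_1}+px_1q^{x_0+x_1})/m$.

**Theorem 5.** *For every nonnegative solution of (5),*
$$\frac{d^2}{4p^2m}-C\log(2+d)\ \le\ \log\frac{L^*}{L^{\rm ode}}\ \le\ \log\frac{L^{\rm patient}}{L^{\rm ode}}\ \le\ C\frac{d^2}{m}+C\log(2+d).$$

Hence, when $d\gg\sqrt{m\log m}$, no online algorithm comes within a polynomial factor of the ODE prediction. This is consistent with the rate $e^{-[\kappa+o(1)]d}$ of Dai and He, because $d^2/m=o(d)$ when $\alpha\to0$. Indeed, Theorems 2 and 4 together with (4) prove that rate for the random market.

## 4 Numerical Examples

We evaluate (3) and (17) for $p=2$. The entries are rounded values of the formulas, not simulation output. The first table shows the middle phase narrowing as $\alpha$ grows.

| $\alpha$ | $\to0$ | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| $h^*$ | 0.500 | 0.520 | 0.566 | 0.624 | 0.704 |
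| $h^{**}$ | 1.000 | 0.932 | 0.831 | 0.766 | 0.740 |

The second table compares the optimal exponent with the ODE exponent $\kappa\beta$ at $\alpha=1/2$.

| $h$ | Phase | $I$ | $\kappa\beta$ |
|---|---|---|---|
| 0.4 | 1 | 0.212 | 0.347 |
| 0.7 | 2 | 0.197 | 0.277 |
| 0.9 | 3 | 0.144 | 0.208 |

## 5 Related Works

**Dynamic Matching.** The closest works are Dai and He (2023) and Akbarpour et al. (2020). The latter treat one type with $d$ fixed and $m\to\infty$. They bound the loss of patient matching by $e^{-d/2}/2$ and prove exponential lower bounds. We use two of their ideas: counting agents who never have a neighbor, and reducing local algorithms to Markov chains on pool sizes. Kakimura and Zhu (2021) study bipartite markets, and Bäumler et al. (2023) study other lifetime distributions, both at fixed density. Ashlagi et al. (2022) keep the compatibility probabilities fixed. Their hard-to-match agents are mutually incompatible, and their notion of optimality is additive, so it does not distinguish exponents.

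**Control of Queues.** Optimal large-deviation exponents are known for other systems, including scheduling (Stolyar and Ramanan, 2001) and closed networks (Banerjee et al., 2018). Serving the longest queue is a standard rule in that literature, and the Balanced Algorithm adapts it. He et al. (2026) prove regret bounds for longest-queue policies in matching with abandonment. These results do not cover the loss exponent studied here.

**Large Deviations.** Following generating functions along characteristics is a classical method for uncontrolled particle systems (see Elgart and Kamenev, 2004). Smoothed subsolutions of Hamilton–Jacobi equations are used for exponential estimates by Dupuis and Wang (2007), and we use the smoothing of Nesterov (2005). Our contribution is to show that the resulting bounds meet for optimally controlled matching markets, and to solve the star network.

## 6 Conclusion and Discussion

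The dual ODE determines the optimal loss exponent for dynamic matching with self-compatible types. On the star network, it identifies when the ODE model is accurate and shows that a small change to the Patient Algorithm makes it optimal up to polynomial factors.

Several questions remain. Our bounds on $L^*$ differ by a factor of order $(1+d)^3$. We have not found the exact exponent of the Patient Algorithm for $h>h_0$, nor decided whether it is optimal for $h_0<h\le h^*$. It would also be interesting to include waiting costs, and to remove self-compatibility, which we use to keep the dual ODE in the unit cube.

## References

M. Akbarpour, S. Li, and S. Oveis Gharan. Thickness and information in dynamic matching markets. *Journal of Political Economy*, 128(3):783–815, 2020.

I. Ashlagi, A. Nikzad, and P. Strack. Matching in dynamic imbalanced markets. *Review of Economic Studies*, 2022. arXiv:1809.06824.

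S. Banerjee, Y. Kanoria, and P. Qian. State dependent control of closed queueing networks with application to ride-hailing. arXiv:1803.04959, 2018.

J. Bäumler, M. Bullinger, S. Kober, and D. Zhu. Superiority of instantaneous decisions in thin dynamic matching markets. *ACM Conference on Economics and Computation*, 2023.

X. Dai and H. He. An ODE model for dynamic matching in heterogeneous networks. arXiv:2302.09757, 2023.

P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research*, 32(3):723–757, 2007.

V. Elgart and A. Kamenev. Rare event statistics in reaction-diffusion systems. *Physical Review E*, 70:041106, 2004.

S. He, Y. Wei, and J. Xu. Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431, 2026.

N. Kakimura and D. Zhu. Dynamic bipartite matching market with arrivals and departures. arXiv:2110.10824, 2021.

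Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

A. L. Stolyar and K. Ramanan. Largest weighted delay first scheduling: large deviations and optimality. *Annals of Applied Probability*, 11(1):1–48, 2001.

## Appendix A. Proofs

### A.1 Preliminaries

**The dual ODE.** The right side of (1) is locally Lipschitz. Since $i\sim i$, we have $\dot z_i\le1/z_i-z_i$, so a solution started in $(0,1]^{p+1}$ never exceeds $1$. Then $\dot z_i\ge1-z_i$. The solution is therefore global and nondecreasing, with
$$1-z_i(s)\le(1-z_i(0))e^{-s}.$$
Put $b_i(z)=1/(z_iz_i^+)-1\ge0$. Along a solution, $\partial_s z^n=(b\cdot n)z^n$.

**Long-run averages.** Under any algorithm, $|N|$ is at most the number of agents that have arrived and whose exponential time has not ended. It is thus dominated by a Poisson variable $X$ of mean $m$. Fix a limit point of the time-averaged laws of $N$, and write $\langle\cdot\rangle$ for its expectation.

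From $\mathbb E[Xe^X]\le me^{3m}$ we obtain, for $K\ge1$ and $0\le F\le1$,
$$\langle|N|\mathbf 1_{\{|N|>Km\}}\rangle\le me^{-(K-3)m},\qquad \langle|N|F\rangle\le5m\langle F\rangle+me^{-2m}.\tag{6}$$

A local algorithm examines a pair only when one of its members is leaving. Compatibilities can therefore be sampled afresh at each criticality event, and $N$ is a Markov chain. By the domination above, it has a unique stationary law, which is $\langle\cdot\rangle$. Its generator satisfies $\langle\mathcal LF\rangle=0$ for bounded $F$. Its loss is given by
$$mL=\langle\pi\rangle,\qquad \pi(n)=\sum_in_i\,(q^{(i)})^{n-e_i},\tag{7}$$
where $e_i$ is the $i$th unit vector and $\pi(n)$ is the perishing rate in state $n$.

**Lemma 6.** *For any online algorithm, let $M(z)=\langle z^N\rangle$ and $d_i=m\sum_k\lambda_k\alpha_{ik}$. Then:*

*(i) $M(q^{(i)})\le(1+d_i)L/\lambda_i$.*

*(ii) Along every solution of (1),*
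$$e^{-ma(s)}M(z(s))\le M(z(0))+\frac{L}{\min_i\lambda_i\cdot\min_iz_i(0)}.$$

*Proof.* (i) A type-$i$ arrival has no neighbor in the pool with conditional probability $(q^{(i)})^N$. Independently, it becomes critical before any compatible agent arrives with probability $1/(1+d_i)$. If both events occur, it perishes. Now average over time, noting that at most $m$ agents remain in expectation at the horizon.

(ii) Fix $z$ and follow $F=z^N\in(0,1]$. At an arrival or criticality event, process that agent first and any other matches afterwards. The changes in $F$ are as follows.

- A type-$i$ arrival changes $F$ by $(z_i-1)F$.
- Matching a critical type-$i$ agent increases $F$ by at least $b_iF$.
- If that agent perishes, the change is $b_iF-(F/z_i)(1/z_i^+-1)$. Here $F/z_i\le1$, because $N_i\ge1$.
- Any other match does not decrease $F$.

The total change over $[0,T]$ is at most $1$. Take expectations, divide by $T$, and pass to the limit, using Poisson domination for uniform integrability. This gives
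$$\langle(b\cdot N)z^N\rangle\le m\ell(z)M(z)+mL\Big(\frac1{\min_iz_i}-1\Big).$$
Along (1), the left side is $\frac{d}{ds}M(z(s))$. The last bracket is at most $\ell(z(s))/(\min_i\lambda_i\cdot\min_iz_i(0))$. Multiply by $e^{-ma(s)}$ and integrate, using $\int_0^\infty m\ell e^{-ma}\,ds\le1$. ∎

### A.2 Proof of Theorem 1

Let $R=\max_{i,k}\log\frac1{1-\alpha_{ik}}$. Letting $s\to\infty$ in (2), with $z(0)=q^{(0)}$, shows that $g(0)\le1$ for every certificate.

**Part 1: From algorithms to a certificate.** For each $m$, take an algorithm with loss $L\le2L^*$, and define
$$g_m(\theta)=\frac1m\log\Big(1+\frac{M(e^\theta)}{L}\Big),\qquad g=\limsup_{m\to\infty}g_m.$$
Lemma 6(i) and Jensen's inequality give $L^*\ge\lambda_0e^{-Rm}/(1+m)$. Poisson domination gives $M(e^\theta)\le\exp(me^{\|\theta\|_\infty})$. Thus $g$ is finite. Each $g_m$ is convex and nondecreasing, and hence so is $g$.

Lemma 6(i) yields the first condition in (2). Lemma 6(ii) yields
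$$1+M(z(s))/L\le C'e^{ma(s)}\big(1+M(z(0))/L\big),$$
with $C'$ independent of $m$, and this gives the second. So $g$ is a certificate, and $g(0)\ge\limsup(-m^{-1}\log L^*)$.

**Part 2: From a certificate to an algorithm.** Let $g$ be any certificate, and fix $\eta,\epsilon\in(0,1)$. Put $Q=[-R,0]^{p+1}$ and
$$G(\theta)=(1-\eta)g(\theta)+\epsilon\sum_ie^{\theta_i},\qquad W(x)=\max_{\theta\in Q}\{\theta\cdot x-G(\theta)\}.$$
The function $G$ is $\epsilon e^{-R}$-strongly convex on $Q$. Consequently the maximizer $\vartheta(x)$ is unique, $\nabla W=\vartheta$, and $\vartheta$ is $(e^R/\epsilon)$-Lipschitz.

The algorithm matches a critical agent to a neighbor whose type $k$ has the largest value of $\vartheta_k(N/m)$.

Write $z=e^{\vartheta(x)}$. The optimality condition for $\vartheta$ is
$$x=(1-\eta)\xi+\epsilon z+\nu,\qquad \xi\in\partial g(\vartheta),$$
where $\nu_i>0$ only if $z_i=1$, and $\nu_i<0$ only if $z_i=e^{-R}$.

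Monotonicity gives $\xi\ge0$. Starting (1) at $z$ and letting $s\downarrow0$ in (2) gives $\xi\cdot b(z)\le\ell(z)$. If $z_i=1$, then $b_i=0$, because $i\sim i$. Hence $\nu\cdot b\le0$. With $\gamma=\epsilon(p+1)e^R$, we obtain
$$x\cdot b(z)\le(1-\eta)\ell(z)+\gamma,\qquad\quad z_k>e^{-R}\ \Longrightarrow\ x_k\ge\epsilon e^{-R}.\tag{8}$$

**Part 3: Loss of the algorithm.** Let $U(n)=e^{mW(n/m)}$, and take $x=n/m$ in Part 2. Since $\nabla W$ is Lipschitz, a jump $\Delta$ multiplies $U$ by at most $z^\Delta e^{O(1/m)}$.

Consider a critical agent of type $i$. If $z_i^+=e^{-R}$, every outcome has $z^\Delta\le1+b_i$. Otherwise, (8) shows that a type attaining $z_i^+$ has at least $\epsilon e^{-R}m$ agents. The critical agent then has a neighbor of that type with probability $1-o(1)$, and in that event $z^\Delta=1+b_i$. In every case $z^\Delta\le e^{2R}$. Thus, uniformly in $n$,
$$\frac{\mathcal LU}{U}\le-m\ell+b\cdot n+o(m+|n|)\le m\gamma-\eta m\ell+o(m+|n|).$$

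We have $U\le e^{-m\min_QG}$. By (6), we can therefore fix $K$ so that the states with $|n|>Km$ contribute $O(me^{-2m})$ to both $\langle\mathcal LU\rangle$ and $\langle\pi\rangle$. On the remaining states, for large $m$,
$$\mathcal LU\le-m\gamma U+3m\gamma U\,\mathbf 1_{\{\eta\ell<3\gamma\}}.$$

For fixed $\eta$, the condition $\eta\ell<3\gamma$ forces $\vartheta\to0$ as $\epsilon\to0$. Under this condition,
$$W\le-(1-\eta)g(\vartheta)\le-(1-\eta)g(0)+\omega,$$
where $\omega\ge0$ is independent of $m$ and tends to $0$ with $\epsilon$. Now $\langle\mathcal LU\rangle=0$ gives
$$\langle U\mathbf 1_{\{|N|\le Km\}}\rangle\le3e^{-m[(1-\eta)g(0)-\omega]}+O(e^{-2m}).$$

Finally, $\log q^{(i)}\in Q$ and (2) imply $(q^{(i)})^n\le e^{m\epsilon(p+1)}U(n)$. By (7),
$$\liminf_{m\to\infty}-\frac1m\log L\ge(1-\eta)g(0)-\omega-\epsilon(p+1).$$
Let $\epsilon\to0$, then $\eta\to0$, and take the supremum over $g$. ∎

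### A.3 Proof of Theorem 2

We use $H$ also for $\sum_{j\ge1}n_j$, and put
$$\rho(t)=\frac t{1+t},\qquad J(u,v)=\psi(v)+\lambda_0(v-u),$$
$$D(u,v)=\psi(u)-J(u,v)=\int_u^v(\rho(t)-\lambda_0)\,dt.$$

**Part 1: Two solutions of the dual ODE.** The *symmetric solution* is $z=(u,v,\dots,v)$, with $q\le u_0\le v_0\le1$ and
$$\dot u=1/v-u,\qquad \dot v=1/v-v.$$
Direct differentiation gives
$$v_s-u_s=(v_0-u_0)e^{-s},\qquad 1-v_s^2=(1-v_0^2)e^{-2s},\qquad a(s)=J(u_0,v_0)-J(u_s,v_s).\tag{9}$$

The *single-type solution* for $j\ge1$ has $z_0=u$, $z_j=y$ and all other coordinates equal to $1$, where
$$\dot u=1-u,\qquad \dot y=1/y-y,\qquad u_0=y_0=q.$$
Here $u\le y$ and $a(s)=\lambda_0(u-q)+\lambda[\psi(q)-\psi(y)]$. As $s$ runs over $[0,\infty)$, the value $v=y^{1/p}$ runs over $[r,1)$, and
$$a(s)+J(u,v)=\Phi(v).\tag{10}$$

**Part 2: The lower bound.** Fix any online algorithm. Lemma 6 on the single-type solution gives
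$$e^{-ma(s)}\langle u^{N_0}y^{N_j}\rangle\le C(1+d)L.\tag{11}$$
Lemma 6(ii) on the symmetric solution, with $s\to\infty$, gives
$$\langle u^{N_0}v^H\rangle\ge e^{-mJ(u,v)}-CL\qquad(q\le u\le v\le1).\tag{12}$$

Average (11) over $j$, and use $p^{-1}\sum_jy^{N_j}\ge y^{H/p}$. By (10) and (12), $e^{-m\Phi(v)}\le C(1+d)L$ for $v\in[r,1)$, and by continuity also for $v=1$.

Taking $u=v=q$ in (12), and applying Lemma 6(i) to type $0$, gives $e^{-m\psi(q)}\le C(1+d)L$. This proves the lower bound.

**Part 3: A reverse inequality for local algorithms.**

**Lemma 7.** *Let $z(s)\in[q,1]^{p+1}$ be a $C^1$ curve tending to $(1,\dots,1)$. Put $F_s(n)=z(s)^n$ and $a(s)=\int_0^s\ell(z(t))\,dt$. Suppose that a local algorithm satisfies*
$$\mathcal LF_s\le\partial_sF_s-m\ell F_s+Ce^{-s}\big(F_s+\alpha|n|E_s\big)\tag{13}$$
*for functions $0\le E_s\le1$. Then*
$$\langle F_0\rangle\le C\Big(e^{-ma(\infty)}+de^{-2m}+d\sup_se^{-ma(s)}\langle E_s\rangle\Big).$$

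*Proof.* By stationarity and (6), $X(s)=\langle F_s\rangle$ satisfies
$$X'\ge(m\ell-Ce^{-s})X-Cde^{-s}\big(5\langle E_s\rangle+e^{-2m}\big).$$
Multiply by $\exp\{-ma(s)+C(1-e^{-s})\}$, integrate, and use $X(\infty)=1$. ∎

All exponents below are at most $1$, so we absorb the terms $e^{-2m}$ without further mention.

To verify (13) along a solution of (1), call a match a *miss* if a critical type-$i$ agent takes a partner of a type $k$ with $z_k<z_i^+$. Every other criticality event multiplies $F_s$ by at most $1+b_i$. A miss exceeds this multiplier by at most $(\min_kz_k)^{-2}-1\le2q^{-2}\alpha e^{-s}$. Hence
$$\mathcal LF_s\le\partial_sF_s-m\ell F_s+2q^{-2}\alpha e^{-s}\,(\text{rate of misses})\,F_s.\tag{14}$$

Under either algorithm of Section 2.4, and on either solution of Part 1, a hard agent can miss only if it has no neighbor of its own type. The rate of such misses is at most $\sum_{j\ge1}n_jq^{n_j-1}\le p/\alpha$, since $k\alpha q^{k-1}$ is a binomial probability. They contribute only the term $Ce^{-s}F_s$ in (13). It remains to control the misses of easy agents.

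**Part 4: Symmetric moments.** If all coordinates of $z$ are equal, there are no misses. Then (14) gives $X'\ge m\ell X$, and so
$$\langle u^{|N|}\rangle\le e^{-m\psi(u)}\qquad(q\le u\le1).\tag{15}$$

We claim that both algorithms also satisfy
$$\langle u^{N_0}v^H\rangle\le C(1+d)\,e^{-m\min\{\psi(u),J(u,v)\}}\qquad(q\le u\le v\le1).\tag{16}$$
Run the symmetric solution from $(u,v)$. An easy agent can miss only if it has no hard neighbor, and $n_0q^HF_s\le|n|u_s^{|n|}$. Thus (13) holds with $E_s=u_s^{|n|}$.

By (9), $a(\infty)=J(u,v)$ and $a(s)+\psi(u_s)=J(u,v)+D(u_s,v_s)$. The mean of $\rho-\lambda_0$ over $[u_s,v_s]$ is nondecreasing in $s$, while the length of this interval is nonincreasing. Therefore $D(u_s,v_s)\ge\min\{0,D(u,v)\}$. Lemma 7 and (15) now give (16).

**Part 5: The upper bound.** Use the Balanced Algorithm and the single-type solution for $j$. Let $k$ be the hard type that the algorithm ranks first, so that $n_k\ge H/p$.

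If $k\ne j$, an easy agent misses with probability at most $q^{n_k}\le y^{H/p}$. If $k=j$, then $y^{n_j}\le y^{H/p}$. In both cases, the probability of a miss times $F_s$ is at most
$$E_s=u^{n_0}v^H,\qquad v=y^{1/p}.$$
So (13) holds with this $E_s$.

By (10), $a(\infty)=\Phi(1)\ge I$ and $a(s)+J(u,v)\ge I$. Suppose that $\psi(u)<J(u,v)$. Then $D(u,v)<0$, so $\rho(u)<\lambda_0$, and
$$a(s)\ge\lambda_0(u-q)\ge\int_q^u\rho(t)\,dt=\psi(q)-\psi(u).$$
Hence $a(s)+\min\{\psi(u),J(u,v)\}\ge I$ for every $s$. Lemma 7 and (16) give
$$\langle q^{N_0+N_j}\rangle\le C(1+d)^2e^{-mI}.$$
Since $\pi(n)\le q^{-1}|n|\sum_{j\ge1}q^{n_0+n_j}$, the result follows from (6) and (7). ∎

### A.4 Proof of Proposition 3

**Part 1: The thresholds.** On $[r,1]$, put
$$A(v)=\log\frac{1+v}{1+q},\qquad B(v)=v-q-\frac{\psi(q)-\psi(v^p)}p.$$
Then $\psi(q)-\Phi(v)=hB(v)-A(v)$. Also $B(r)=r-q>0$ and $B'(v)=1-v^{p-1}\rho(v^p)\ge1/2$. Define
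$$h^*=\min_{r\le v\le1}\frac{A(v)}{B(v)},\qquad h^\circ=\inf_{r<v\le1}\frac{A(v)-A(r)}{B(v)-B(r)},\qquad h^{**}=\max\{h^*,h^\circ\}.\tag{17}$$
We have $I=\psi(q)$ exactly when $h\le h^*$, and $r$ minimizes $\Phi$ exactly when $h\le h^\circ$. This gives the three descriptions of $I$.

Since $B(v)\le v-q$, the ratio $A(v)/B(v)$ is at least the mean of $1/(1+t)$ over $[q,v]$. That mean is at least the mean over $[q,1]$, which is $h_0>1/2$. Also $h^*\le A(r)/B(r)<1/(1+q)$, and
$$h^\circ\le\frac{A'(r)}{B'(r)}=\frac{1-\rho(r)}{1-r^{p-1}\rho(q)}<1.$$
Finally,
$$\Phi'(v)=\lambda_0-\rho(v)+hv^{p-1}\rho(v^p)\ge\lambda_0-\tfrac12+\tfrac h2v^{2p}\ge\tfrac{\lambda_0}2-(1-v^p).\tag{18}$$
So $r$ is a minimizer when $\lambda_0\ge2\alpha$, which gives $h^{**}\ge1-2\alpha$.

**Part 2: Symmetry breaking.** In states with $\min_{j\ge1}n_j\ge H/p-\sigma m$, we have $\pi(n)\le q^{-1-\sigma m}|n|q^{n_0}r^H$. By (6) and (16), these states contribute at most
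$$C(1+d)\,e^{\beta\sigma m-m\min\{\psi(q),\Phi(r)\}}$$
to the loss. For $h>h^{**}$ and small $\sigma$, this is exponentially smaller than the lower bound in Theorem 2.

**Part 3: Proof of (4).** We have $\psi(t)\le\frac{1-t}2\le\frac12\log\frac1t-\frac{(1-t)^2}4$. Apply this at $t=q$ and at $t=r$, using $r-q\le\beta(1-1/p)$ and $1-r\ge\alpha/p$. This gives the upper bound.

For the lower bound, note that uniformly for $t\in[q,1]$,
$$\psi(t)=\frac{1-t}2+O(\alpha^2),\qquad 1-t^{1/p}=\frac{1-t}p+O(\alpha^2).\tag{19}$$
Hence $\psi(q)\ge\kappa\alpha-C\alpha^2$, and for $v\in[r,1]$,
$$\Phi(v)=\Big(\lambda_0+\frac\lambda2\Big)\alpha-\frac{\lambda_0}2(1-v)+O(\alpha^2)\ge\kappa\alpha-C\alpha^2.$$
Since $\beta=\alpha+O(\alpha^2)$, the lower bound follows. ∎

### A.5 Proof of Theorem 4

**Part 1: Proof of (a).** The condition $h\le h_0$ is equivalent to $J(q,1)=\lambda_0\alpha\ge\psi(q)$. Since $\pi(n)\le q^{-1}|n|q^{n_0}$, the claim follows from (6) and from (16) at $(u,v)=(q,1)$.

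**Part 2: Proof of (b).** By (a), we may assume $\lambda_0\le1/2$. Modify the single-type curve by setting
$$\dot u=1-\frac1p+\frac1{py}-u.$$
We still have $u\le y$ and $1-u\le\alpha e^{-s}$. Hard agents are handled as in Section A.3.

Suppose that $n_j\le H/p$ and that a critical easy agent has a hard neighbor. Its partner has type $j$ with probability $n_j/H\le1/p$. The expected multiplier of $F_s$ is then at most $1+\dot u/u$, which is the amount accounted for in $\partial_sF_s$.

In the remaining cases, the multiplier exceeds $1+\dot u/u$ by at most $2q^{-2}\alpha e^{-s}$. Either $n_j>H/p$, or the agent has no hard neighbor, which has probability $q^H$. Either way, the probability times $F_s$ is at most $E_s=u^{n_0}y^{H/p}$. So (13) holds.

Differentiation shows that $a(s)=P(q,q)-P(u,y)$, where
$$P(u,y)=\lambda_0(1-u)+\frac{\psi(y)-\lambda_0(1-y)}p.$$
By (19), $u\le y$ and $\lambda_0\le1/2$,
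$$J(u,y^{1/p})=P(u,y)+O(\alpha^2),\qquad \psi(u)\ge P(u,y)-C\alpha^2,\qquad P(q,q)=\kappa\alpha+O(\alpha^2).$$
Lemma 7 and (16) give $\langle q^{N_0+N_j}\rangle\le C(1+d)^2e^{-\kappa d+C\alpha^2m}$. Conclude as in Part 5 of Section A.3, using (4).

**Part 3: Setup for (c).** Constants may now depend on $\eta$. We improve the averaging step in the lower bound of Theorem 2 by tracking the imbalance $\delta=n_1-n_2$.

By (17), $\psi(q)-I\ge\eta(r-q)\ge c\alpha$. Thus $I=\Phi(v_0)$ for some $v_0\in[r,1]$. By (18), $1-v_0^p\ge\min\{\alpha,\lambda_0/2\}$, so $1-v_0\ge c\alpha$.

Let $u_0\le v_0^p$ be the value of $u$ on the single-type solution at the time when $y=v_0^p$. Run the symmetric solution from $(u_0,v_0)$ for $0\le s\le1$, and write $J_s=J(u_s,v_s)$. By (10), $J_0\le I$.

We have $D(q,v_0)\ge\psi(q)-I\ge c\alpha$. So the mean of $\rho-\lambda_0$ is at least $c$ over $[q,v_0]$, and hence also over $[u_s,v_s]$. Moreover, $v_s-u_s\ge e^{-1}v_0(1-v_0)$. It follows that, for some constant $c_1>0$,
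$$\psi(u_s)\ge J_s+2c_1\alpha\qquad(0\le s\le1).$$
Since $\psi$ is $1$-Lipschitz and $u^{1-1/\Lambda}-u\le\beta/\Lambda$ for $u\in[q,1]$, we can fix a constant $\Lambda>1$ such that
$$\psi(u_s^{1-1/\Lambda})\ge J_s+c_1\alpha\qquad(0\le s\le1).\tag{20}$$

Define
$$K=\frac{\Lambda+4}{(1-\bar\alpha)^2},\qquad \epsilon_s=\frac{1-v_0}{2e^2}e^{-Ks},$$
$$f=u_s^{n_0}v_s^H,\qquad \chi=\cosh(\epsilon_s\delta),\qquad F_s=f\chi.$$
By (9), $c\alpha\le\epsilon_s\le1-v_s\le\log(1/v_s)$. In particular, $F_s\le u_s^{n_0}\le1$.

Since $H-|\delta|\ge p\min_{j\ge1}n_j$, we also have $F_0\le\sum_{j\ge1}u_0^{n_0}v_0^{pn_j}$. Equations (10) and (11) give
$$e^{mJ_0}\langle F_0\rangle\le C(1+d)Le^{mI}.\tag{21}$$

**Part 4: The drift of $F_s$.** Write
$$\mathcal LF_s=\chi\,\mathcal Lf+\sum_{n'}\operatorname{rate}(n\to n')\,f(n')\,[\chi(n')-\chi(n)].\tag{22}$$
A match of a critical type-$i$ agent multiplies $f$ by at least $1+b_i$. A perishing multiplies it by at least $1$, and $b_i\le C\alpha$. Hence
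$$\mathcal Lf\ge\partial_sf-m\ell f-C\alpha\pi f.$$

We drop the subscript $s$ from $u,v,\epsilon$. Arrivals of types $1$ and $2$ contribute
$$2\lambda mv(\cosh\epsilon-1)F_s\ge\lambda qm\epsilon^2F_s$$
to the sum in (22).

If $H=0$, departures contribute nothing to that sum. Otherwise, by convexity of $\cosh$, they contribute at least $-\epsilon\sinh(\epsilon\delta)\,f\,[w(n_1)-w(n_2)]$. Here $w(k)$ is the rate at which agents leave a hard class of size $k$, weighted by $f(n')/f(n)$:
$$w(k)=k\Big[\frac{n_0(1-q^H)}{Huv}+\frac2{v^2}\Big]+kq^{k-1}\Big[\frac{1-q^{n_0}}{uv}+\frac{q^{n_0}}v-\frac2{v^2}\Big].$$
The increments $q^k-k\alpha q^{k-1}$ of $kq^{k-1}$ lie in $[-1,1]$. Using $|\delta|\le H$, we get
$$|w(n_1)-w(n_2)|\le q^{-2}(n_0/H+4)|\delta|\le K|\delta|+q^{-2}n_0\mathbf 1_{\{n_0>\Lambda H\}}.$$
Since $\partial_s\chi=-K\epsilon\delta\sinh(\epsilon\delta)$, these estimates combine to give
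$$\mathcal LF_s\ge\partial_sF_s-m(\ell-\lambda q\epsilon^2)F_s-C\alpha\pi-C\alpha|n|F_s\mathbf 1_{\{n_0>\Lambda H\}}.\tag{23}$$

If $n_0>\Lambda H$, then $F_s\le(u^{1-1/\Lambda})^{|n|}$. By (6), (15) and (20), the last term of (23) has expectation at most $Cde^{-mJ_s-c_1d}$ in absolute value.

**Part 5: Conclusion of (c).** Let
$$\Gamma_s=\lambda qm\int_0^s\epsilon_t^2\,dt,\qquad Y(s)=e^{mJ_s+\Gamma_s}\langle F_s\rangle.$$
Then $\Gamma_1\ge c\alpha^2m$. Since $-\dot J_s=\ell\ge\lambda(1-v_s)\ge\lambda q\epsilon_s^2$, we have $mJ_s+\Gamma_s\le mI$. Taking stationary expectations in (23) gives
$$Y'(s)\le Cd\,\big(Le^{mI}+e^{\Gamma_1-c_1d}\big).$$
By (12) and $\chi\ge1$, we have $Y(1)\ge e^{\Gamma_1}-CLe^{mI}$. Together with (21), this yields
$$e^{\Gamma_1}\big(1-Cde^{-c_1d}\big)\le C(1+d)Le^{mI}.$$
This proves (c) when $d$ exceeds a constant. For bounded $d$, the quantity $d^2/m\le d$ is bounded, and (c) follows from Theorem 2. ∎

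### A.6 Proof of Theorem 5

By Theorem 2, Theorem 4(b) and (4), it suffices to prove
$$\frac{c\,q^{\kappa m}}{1+d}\le L^{\rm ode}\le C(1+d)q^{\kappa m}.\tag{24}$$
Let $x=x_0+px_1$. From (5), $x_0\le\lambda_0m$ and $x\le m$. Adding the first equation of (5) to $p$ times the second gives $x=m(1+L^{\rm ode})/2$.

**Part 1: The upper bound.** We have $L^{\rm ode}\le q^{x_0+x_1}$. If $q^{px_1}>1/(1+d)$, then
$$q^{x_0+x_1}\le(1+d)q^{x}\le(1+d)q^{\kappa m}.$$
Otherwise, $x_0q^{px_1}\le1/\alpha$. Since also $x_1q^{x_1}\le1/\alpha$, the first equation of (5) gives $x_0\ge\lambda_0m-(p+1)/\alpha$. Therefore
$$x_0+x_1=(1-1/p)x_0+x/p\ge\kappa m-(p+1)/\alpha,$$
and $L^{\rm ode}\le Cq^{\kappa m}$.

**Part 2: The lower bound.** From $x_0\le\lambda_0m$ and $x_0+x_1\le x$, we get $x_0+x_1\le\kappa m+mL^{\rm ode}/2$. Part 1 gives $dL^{\rm ode}\le C$, so $q^{x_0+x_1}\ge cq^{\kappa m}$.

The second equation of (5) gives $\lambda m\le x_1(2+\beta m)$, so $x_1\ge cm/(1+d)$. Since $mL^{\rm ode}\ge x_1q^{x_0+x_1}$, this completes the proof of (24). ∎
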